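\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\title{The Exact Price of Detailed Balance\\ for Generative Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative stochastic network specifies a Markov chain through its transition
operator, whereas a Boltzmann machine specifies an energy and samples it in
detailed balance. We determine how much computation is saved by giving up
detailed balance. Consider any black-box task that cannot be solved in fewer than
$T$ queries, except with exponentially small probability. Consider any stationary
chain that generates solutions with one query per step, using arbitrary latent
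variables of bounded size. Under detailed balance, the chain spends at least
$(1-o(1))T^2$ queries per fresh sample. If its inputs arrive from outside and it
produces entropy $s$ per sample, it spends at least $(1-o(1))\Phi(s)T^2$, where
$\Phi(4u\tanh u)=(\tanh u)/u$. Both bounds are attained whenever $T$ queries
suffice for the task. For chains that choose their own inputs, the same law holds
within a factor of nine. The curve $\Phi$ comes from a sharp inequality, valid for
every finite Markov chain, that limits how much a given entropy production can
accelerate travel between two modes.
\end{abstract}

\section{Introduction}

Many generative models are sampled by running a Markov chain. Traditionally the
chain is derived from an energy function and is reversible, that is, it obeys
detailed balance. Examples are Metropolis sampling, random-scan Gibbs sampling,
and the chain on the even layers of a deep Boltzmann machine (Salakhutdinov \&
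Hinton, 2009). The chain of a perfectly trained denoising auto-encoder is also
reversible.

Bengio et al.\ (2014) proposed to parametrize the transition operator itself.
Their Generative Stochastic Networks (GSNs) carry a latent state from one step to
the next and need not be reversible, a freedom that Goyal et al.\ (2017) made
explicit. One motivation was that latent variables should help the chain mix. But
energy-based models can have latent variables too, and hardware is being designed
to sample them (Jelin\v{c}i\v{c} et al., 2025). Can well-chosen latent variables
make an equilibrium chain as efficient as a GSN? If not, how far from equilibrium
must an efficient chain be?

This paper answers both questions when the network that generates the data is
accessed as a black box. Its contributions are as follows.

{\bf 1 -- Intuition:} Section~\ref{sec:intuition} explains why a computation of
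length $T$ should cost $T^2$ at equilibrium, and why earlier results do not prove
it.

{\bf 2 -- Travel between modes:} For every finite Markov chain, we bound the rate
of crossings between two sets in terms of the symmetrized chain and the entropy
production. The bound is sharp at every level of entropy production
(Theorem~\ref{thm:cross}).

{\bf 3 -- Progress of a latent state:} We assign to an arbitrary latent state the
amount of computation that it has already done. No assumption is made on how the
state encodes information (Section~\ref{sec:progress}).

{\bf 4 -- The exact law:} When inputs arrive from outside, as in structured
prediction, we find the least number of queries per sample for every fixed
entropy budget, including the leading constant (Theorem~\ref{thm:exact}).

{\bf 5 -- Unrestricted chains:} A chain may also choose its own inputs and work on
many of them in parallel. Detailed balance still squares the cost, with constant
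one, and we still obtain a bound for every entropy budget
(Theorem~\ref{thm:general}). A mixing time bound follows.

{\bf 6 -- Matching example:} A biased walk on a ring of partial computations
attains the bounds (Section~\ref{sec:example}).

\section{Computing while at equilibrium}
\label{sec:intuition}

Bennett (1973; 1982) showed how to compute near equilibrium. The machine keeps its
history and wanders forward and backward along it. Without a driving force it
takes about $T^2$ moves to advance by $T$. A small force makes it drift, with a
dissipation per operation proportional to its speed.

This describes one design, and another might do better. A latent state could hold
many unfinished samples, mix them by a code, store partial guesses, or hold a
finished answer under a key that a single query reveals. Its stationary
distribution may depend on the black box in any way. Such a state has no evident
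position along a computation.

Existing lower bounds assume that this geometry is given. Lifting a given
reversible process can reduce its mixing time to about the square root, and no
further (Chen et al., 1999; Diaconis et al., 2000; Eberle \& L\"orler, 2024).
Diffusive lower bounds are known for particular Metropolis algorithms (Lee et al.,
2021) and for local reversible dynamics of critical lattice systems (Masaoka et
al., 2024). Thermodynamic uncertainty relations and speed limits concern a given
current, or transport on a given graph (Barato \& Seifert, 2015; Shiraishi et al.,
2018; Van Vu \& Saito, 2023). Condon et al.\ (2026) study entropy production as a
complexity measure in a circuit model. Here only the task is given, and we
optimize over the state space, the stationary distribution and the transitions.

We recover a geometry from the chain's own future. The progress of a state is a
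soft maximum of the number of queries that the chain saves by starting there.
Progress equals $T$ when a solution is displayed and is nearly zero for a new
input. A query raises it by at most about one. A reversible chain must therefore
diffuse across an interval of length $T$, and it remains to find how much faster
an irreversible chain can cross.

\section{Generative Chains and Their Cost}

Let $(Z_t)$ be a stationary Markov chain on a finite set. Its \emph{flux} is
$\mu(z,z')=P(Z_0=z,Z_1=z')$, and its \emph{entropy production} per step is
\[
\sigma=\sum_{z,z'}\mu(z,z')\log\frac{\mu(z,z')}{\mu(z',z)}\in[0,\infty].
\]
Logarithms are natural. Detailed balance means $\sigma=0$. For a function $g$ of
the state, write $\Delta g=g(Z_1)-g(Z_0)$.

An \emph{edge} is an unordered pair $e=\{z,z'\}$ of distinct states with some flux
between them. If its two fluxes are $a$ and $b$, it contributes
$\sigma_e=(a-b)\log(a/b)$ to $\sigma$. Following Maas (2011), we weight it by the
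logarithmic mean $\Lambda_e=(a-b)/\log(a/b)$, extended by continuity, and set
\[
\En(g)=\sum_{e=\{z,z'\}}\Lambda_e\,(g(z)-g(z'))^2 .
\]
Since $\Lambda_e\le(a+b)/2$, we have $\En(g)\le\frac12\E(\Delta g)^2$.

\subsection{How much irreversibility helps travel between modes}

Define $\Phi:[0,\infty]\to[0,1]$ by $\Phi(0)=1$, $\Phi(\infty)=0$ and
\[
\Phi(4u\tanh u)=\frac{\tanh u}{u}.
\]
This function is continuous, decreasing and convex. Indeed, with $v=2u$ its slope
is
\[
-\frac{\sinh v-v}{v^2(\sinh v+v)} .
\]
The ratios of the Taylor coefficients of numerator and denominator are
$\frac1{12},\frac1{20},\frac1{42},\dots$, equal to $1/((2k+2)(2k+3))$ for
$k\ge1$. They decrease, so the quotient decreases in $v$, which proves convexity.
In particular, $\Phi(s)\ge1-s/12$.

For disjoint sets of states $A$ and $B$, the \emph{crossing rate} $\nu_{AB}$ is the
probability that $Z_0\in A$ and that the chain then reaches $B$ before returning
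to $A$. Crossings alternate in direction, so $\nu_{AB}=\nu_{BA}$.

\begin{theorem}\label{thm:cross}
{\bf If} $g=0$ on $A$, $g=1$ on $B$, {\bf and} $\nu_{AB}>0$, {\bf then}
\[
\En(g)\ \ge\ \nu_{AB}\,\Phi(\sigma/\nu_{AB}).
\]
\end{theorem}

\begin{proof}
We may assume $\sigma<\infty$. Call a finite multigraph a \emph{network} if every
edge has positive flux in both directions and inflow equals outflow at every
vertex. Define $\En$ and $\sigma$ as sums over its edges. Its walk follows outgoing
edges in proportion to their flux. If $h$ is the probability that this walk hits
$B$ before $A$, then $\nu_{AB}$ is the sum, over edges leaving $A$, of the flux
times the value of $h$ at the far end.

Discard the components that miss $A\cup B$. Contract $A$ and $B$ to one vertex
each, keeping parallel edges distinct, and delete loops whenever they appear.
These operations preserve $\nu_{AB}$ and $\En(g)$, and do not increase $\sigma$. We
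now remove the other vertices one at a time.

\emph{Removing a vertex.} Let $v$ have edges $1,\dots,d$, where edge $i$ carries
flux $a_i$ into $v$ and $b_i$ out of $v$. If $d=1$, delete the edge and $v$.
Otherwise assume by scaling that $\sum_ia_i=\sum_ib_i=1$. Delete $v$, and for each
pair $i<j$ join the far ends of $i$ and $j$ by a new edge, with flux $a_ib_j$ from
the first to the second and $a_jb_i$ back. The result is a network. Up to loops,
its walk is the old walk observed away from $v$, so $\nu_{AB}$ is unchanged. With
$\alpha_i=\log(a_i/b_i)$, the new edges produce entropy
\[
\sum_{i,j}a_ib_j(\alpha_i-\alpha_j)=\sum_i(a_i-b_i)\alpha_i ,
\]
exactly as the old ones did.

\emph{The energy does not increase.} Let $\Lambda_i$ and $\Lambda_{ij}$ be the
weights of the old and new edges. Let $g_i$ be the value of $g-g(v)$ at the far end
of edge $i$. We must show that the quadratic form
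\[
\Psi(g)=\sum_i\Lambda_ig_i^2-\sum_{i<j}\Lambda_{ij}(g_i-g_j)^2
\]
is nonnegative. By continuity we may assume that no $\alpha_i$ is zero. The matrix
of $\Psi$ has off-diagonal entries $\Lambda_{ij}$. It annihilates $\alpha$, because
\[
\Lambda_i\alpha_i-\sum_{j\ne i}\Lambda_{ij}(\alpha_i-\alpha_j)
=(a_i-b_i)-\sum_j(a_ib_j-a_jb_i)=0 .
\]
Substituting $g_i=\alpha_it_i$ therefore gives
\[
\Psi(g)=-\sum_{i<j}\Lambda_{ij}\alpha_i\alpha_j(t_i-t_j)^2 .
\]
Let $\chi(\alpha)=\sinh(\alpha/2)/(\alpha/2)$. Then
$\Lambda_i=\sqrt{a_ib_i}\,\chi(\alpha_i)$, and similarly for $\Lambda_{ij}$, so
\[
\frac{\Lambda_{ij}}{\Lambda_i\Lambda_j}
=\frac{\chi(\alpha_i-\alpha_j)}{\chi(\alpha_i)\chi(\alpha_j)} .
\]
The function $\log\chi$ is even, convex and zero at the origin. It is thus
increasing and superadditive on $[0,\infty)$. Hence the ratio above is at most one
when $\alpha_i\alpha_j>0$, and at least one when $\alpha_i\alpha_j<0$. In both
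cases $\Lambda_{ij}\alpha_i\alpha_j\le J_iJ_j$, where
$J_i=\Lambda_i\alpha_i=a_i-b_i$. As $\sum_iJ_i=0$,
\[
\Psi(g)\ge-\sum_{i<j}J_iJ_j(t_i-t_j)^2=\Big(\sum_iJ_it_i\Big)^2\ge0 .
\]

\emph{The last two vertices.} We end with parallel edges between $A$ and $B$. Write
their fluxes as $w_e(1\pm\tanh u_e)$, with the plus sign from $A$ to $B$. Inflow
equals outflow, so $\nu_{AB}=\sum_ew_e$. The original quantities satisfy
\[
\sigma\ge\sum_ew_e\,4u_e\tanh u_e,\qquad
\En(g)\ge\sum_ew_e\,\Phi(4u_e\tanh u_e).
\]
The theorem follows from Jensen's inequality and the monotonicity of $\Phi$.
\end{proof}

The minimum of $\frac12\E(\Delta g)^2$ over such $g$ is the crossing rate
$\nu^{\rm sym}_{AB}$ of the reversible chain with symmetrized flux. One consequence
of Theorem~\ref{thm:cross} is therefore
\[
\nu_{AB}\le\nu^{\rm sym}_{AB}+\sigma/12 .
\]
Gaudilli\`ere \& Landim (2014) compare these two rates under a sector condition.
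Falasco \& Esposito (2020) and Kuznets-Speck \& Limmer (2021) give other bounds on
transition rates in terms of dissipation, and the function $u\tanh u$ occurs in the
uncertainty relation of Timpanaro et al.\ (2019). Removing a vertex is the
classical star--mesh transformation. The new ingredient is that it cannot increase
$\En$.

\subsection{Tasks, chains and fresh samples}

A \emph{task} is a random function $F$ between finite sets, together with a set of
\emph{valid answers} determined by $F$. It is \emph{$(T,Q,n)$-hard} if every
algorithm that uses fewer than $T$ rounds, each of at most $Q$ simultaneous queries
to $F$, returns a valid answer with probability at most $2^{-n}$. For $Q=1$ this is
a lower bound on query complexity. A strong notion of hardness is needed here,
since blind search, for instance, loses little by being run reversibly.

The basic example is a deep network of unstructured layers. Let $F$ consist of
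independent uniformly random maps $F_1,\dots,F_T$ on $3n$-bit strings, and let the
valid answer be $F_T\circ\dots\circ F_1(0)$. Until an algorithm guesses an
activation that it has not been shown, each round reveals at most one new
activation. Its success probability is thus at most $(TQ+1)2^{-3n}$, and the task is
$(T,Q,n)$-hard whenever $T,Q<2^n$.

To obtain a generative problem, give each \emph{input} $x\in\{0,1\}^n$ an
independent copy $f_x$ of $F$, and write $f=(f_x)$. A pair $(x,y)$ is \emph{valid}
if $y$ is a valid answer for $f_x$. The data are valid pairs with $x$ uniform. In
the example, they come from a generator of depth $T$ whose layers all see $x$.

A \emph{generative chain} has at most $2^S$ states, where $S$ is an integer. Each
state displays a visible pair $X=(x,y)$, and the rest of the state is latent. A step
is a randomized procedure that accesses $f$ through at most $Q$ queries, made in at
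most $r$ rounds. All other computation is free. For each $f$, we start the chain in
any one of its stationary distributions.

For the analysis we regard $f$ as a frozen component of $Z_t$. Then $(Z_t)$ is a
single finite stationary chain, and all rates, including $\sigma$, are averaged
over $f$. Put
\[
\omega=\lfloor2^{n/25}\rfloor,\qquad L=\omega^5 .
\]
Let $B_x$ be the set of states that display a valid pair with input $x$. The rate of
\emph{fresh samples} is
\[
\nu=\sum_xP(Z_0\in B_x,\ Z_1,\dots,Z_L\notin B_x).
\]
Thus a sample counts only once if it is repeated within $L$ steps, and independent
draws from the data would have $\nu=1-o(1)$. Let $q$ be the expected number of
queries per step. The costs per sample are
\[
\bar q=q/\nu,\qquad\bar\sigma=\sigma/\nu .
\]

{\bf Standing assumptions.} The task is $(T,Q,n)$-hard with $T=o(n)$, and
$S,Q,1/\nu\le\omega$. Limits are taken as $n\to\infty$, along any sequence of such
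tasks and chains. Memory, parallelism and time per sample may all be exponentially
large. Some bound on memory is necessary, since otherwise the state could hold every
answer.

\subsection{Measuring the progress of a latent state}
\label{sec:progress}

We first show that a state cannot have a head start on many inputs. During a run,
call $x$ \emph{early} if a valid pair with input $x$ is displayed at a time when
fewer than $T$ rounds have queried $f_x$. The next lemma uses the direct product
argument for decision trees (Nisan et al., 1999; Drucker, 2012). The treatment of
stored information through many instances is also standard (see Chung et al., 2020).

\begin{lemma}\label{lem:early}
{\bf If} a procedure starts from $S$ bits that depend arbitrarily on $f$, {\bf and}
makes at most $W=\omega^{11}$ queries and displays in total, with at most $Q$ queries
per round, {\bf then} the expected number of early inputs is at most $S+1$.
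\end{lemma}

\begin{proof}
First fix the starting string, independently of $f$. Number the inputs in order of
first appearance. As the copies $f_x$ are i.i.d., we may assign to the $i$-th input
the $i$-th member of a list of $W$ independent copies.

The transcript of a copy consists of its rounds of queries, their answers, and the
pairs displayed for it. Let $V_i$ be the largest conditional probability, given the
transcript of copy $i$, that this copy ends up early. The maximum is over all ways of
continuing with at most $Q$ queries per round and $W$ displays in total. Initially
$V_i\le W2^{-n}$, because an algorithm could return one of its displays at random.

Given the whole history, the copies are independent, and the law of each depends
only on its own transcript. A round or a display does not increase the conditional
mean of any $V_i$. So for every fixed set $I$, the product $\prod_{i\in I}V_i$ is a
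supermartingale. Its final value is at least the conditional probability that all
copies in $I$ are early. The probability of $m$ or more early inputs is therefore at
most
\[
\binom Wm(W2^{-n})^m\le2^{-m}.
\]
When the starting string depends on $f$, a union bound over its values gives
$\min(1,2^{S-m})$. Summing over $m\ge1$ gives $S+1$.
\end{proof}

Let $b_x(z)$ be the probability that $x$ is early in a run of $TL$ steps from $z$.
For large $n$ such a run makes at most $\omega^7$ queries and displays, so
\begin{equation}\label{eq:b}
\sum_x\E\,b_x(Z_0)\le2\omega .
\end{equation}
Let $\tau_x\ge0$ be the first time at which the chain is in $B_x$, and let $R_x$ be
the number of rounds that query $f_x$ up to that time. With
$\lambda=(\log\omega)/T\to\infty$, define the \emph{saving} and the \emph{progress}
by
\[
G_x=(T-R_x-\tau_x/L)_+,\qquad
\varphi_x(z)=\frac1\lambda\log\E\big[e^{\lambda G_x}\mid Z_0=z\big].
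\]
Let $N_x$ be the number of rounds of the first step that query $f_x$, and put
\[
Y_x=\Delta\varphi_x-N_x,\qquad\Gamma(t)=e^t-1-t,\qquad q'=q+2\omega^{-3}.
\]

\begin{lemma}\label{lem:progress}
For large $n$:
\begin{enumerate}
\item[(a)] $0\le\varphi_x\le\min(T,\omega b_x)$, and $\varphi_x=T$ on $B_x$;
\item[(b)] $\E[e^{\lambda Y_x}\mid Z_0]\le1+\lambda\omega\,b_x(Z_0)/L$;
\item[(c)] $\sum_x\E\,\Gamma(\lambda Y_x)\le\lambda q'$, and hence
$\sum_x\E\,(Y_x)_+^2\le2q'/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $x$. We have $0\le G\le T$, with $G=T$ if $\tau=0$. Also $G>0$ only
if $x$ is early within $TL$ steps. Thus $e^{\lambda\varphi}\le1+\omega b$, which gives
(a) once $\lambda\ge1$.

Let $G',R',\tau'$ refer to the run that starts at time one. If $\tau=0$ or $G'\le N$,
then $G'-N\le G$. Otherwise $R=N+R'<T$ and $\tau=1+\tau'\le TL$, so $x$ is early, and
$G\ge G'-N-1/L$. In every case,
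\[
e^{\lambda(G'-N)}\le e^{\lambda G}
+\frac{\lambda\omega}{L}\mathbf 1\{x\text{ is early within $TL$ steps}\}.
\]
Given everything that happens in the first step, $e^{\lambda G'}$ has mean
$e^{\lambda\varphi(Z_1)}$. Taking expectations given $Z_0$ and dividing by
$e^{\lambda\varphi(Z_0)}\ge1$ proves (b).

By stationarity, $-\sum_x\E Y_x=\sum_x\E N_x\le q$. Together with (b) and
\eqref{eq:b}, this gives the first part of (c). The second part follows from
$\Gamma(t)\ge t_+^2/2$.
\end{proof}

\subsection{The exact cost of structured output}

In structured prediction the input is supplied to the chain, which holds it clamped
while working on the output. Call a generative chain \emph{prompted} if its state is a
pair $(x,H)$, where $x$ is the displayed input, and each step is of one of two kinds.
Either it keeps $x$ and updates $H$, or it keeps $H$ and \emph{redraws} $x$ uniformly
and independently. The chain decides when to redraw, but does so before seeing the
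new input.

\begin{theorem}\label{thm:exact}
Fix $s\ge0$ and let $T\to\infty$. {\bf If} a prompted chain makes at most one query
per step {\bf and} $\bar\sigma\le s$, {\bf then}
\[
\bar q\ \ge\ (1-o(1))\,\Phi(s)\,T^2 .
\]
\end{theorem}

\begin{proof}
We may assume $q\le T^2\nu$. Let $\varphi(z)=\varphi_x(z)$, where $x$ is the input
held by $z$. Fix $\eta\in(0,1)$.

\emph{A redraw erases progress.} Let $p=\E\,b_{x'}(x',H_0)$, with $x'$ uniform and
independent of $(f,H_0)$. Draw $\omega^4$ independent inputs $x_i'$, and make an
independent run of $TL$ steps from each $(x_i',H_0)$. Together these runs form a
procedure to which Lemma~\ref{lem:early} applies. The probability that $x_i'$ appears
in another run is at most $W2^{-n}$. Hence $\omega^4(p-W2^{-n})\le S+1$, and
$p\le3\omega^{-3}$. By Lemma~\ref{lem:progress}(a),
\begin{equation}\label{eq:redraw}
\E\big[\varphi(Z_1)\mathbf 1\{\text{the first step is a redraw}\}\big]\le3\omega^{-2}.
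\end{equation}

\emph{Fresh samples require crossings.} Let $A=\{\varphi\le\eta T\}$ and
$B=\bigcup_xB_x$, so that $\varphi=T$ on $B$. Each fresh sample starts an excursion
that ends at the next visit to $B$. Excursions longer than $L$ start at rate at most
$1/L$. A shorter excursion that follows a fresh sample contains a redraw. Redraws that
land outside $A$ occur at rate at most $3\omega^{-2}/(\eta T)$, by
\eqref{eq:redraw}. All the remaining excursions that follow fresh samples visit $A$.
As $\nu\ge1/\omega$,
\begin{equation}\label{eq:crossings}
\nu_{AB}\ge(1-o(1))\,\nu .
\end{equation}

\emph{The energy of $\varphi$.} Let $N\in\{0,1\}$ be the number of queries in the
first step. Put $U=\varphi(Z_1)$ if the step is a redraw, and otherwise put
$U=(Y_x)_+$ for the current input $x$. Then $(\Delta\varphi)_+\le N+U$.
Lemma~\ref{lem:progress}(c) and \eqref{eq:redraw} give
\[
\E U^2\le2q'/\lambda+3T\omega^{-2}=O(T^2\nu/\lambda).
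\]
In particular, $\E(\Delta\varphi)_+^2\le q+o(T^2\nu)$.

For an edge $e$ on which $\varphi$ is not constant, let $\mu_e^+$ be its flux in the
direction of increasing $\varphi$. For every $M>1$,
\[
\Lambda_e\le M\mu_e^++\sigma_e/\log^2M .
\]
Indeed, the first term suffices if the opposite flux is at most $M\mu_e^+$, and the
second suffices otherwise. Use $M=1+\eta$ on edges where $\varphi$ changes by at most
$2$, and $M=\sqrt\lambda$ on the others. Since $\Delta\varphi>2$ implies
$\Delta\varphi\le2U$,
\begin{align*}
\En(\varphi)&\le(1+\eta)\,\E(\Delta\varphi)_+^2+\frac{4\sigma}{\log^2(1+\eta)}
+4\sqrt\lambda\,\E U^2+\frac{T^2\sigma}{\log^2\sqrt\lambda}\\
&\le(1+\eta)\,q+o(T^2\nu).
\end{align*}
The last line uses $\sigma\le s\nu$, $T\to\infty$ and $\lambda\to\infty$.

Now apply Theorem~\ref{thm:cross} to $g=(\varphi/T-\eta)_+/(1-\eta)$. With
\eqref{eq:crossings}, it gives
\[
\frac{(1+\eta)\,q+o(T^2\nu)}{(1-\eta)^2T^2}\ \ge\ \En(g)\ \ge\
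(1-o(1))\,\nu\,\Phi(s+o(1)).
\]
Divide by $\nu$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Chains that choose their own inputs}

An unrestricted chain can work on many inputs at once, and one source of entropy may
serve them all. Applying Theorem~\ref{thm:cross} to each input would count that entropy
many times. We use a different argument, which also allows several queries per step.

\begin{theorem}\label{thm:general}
{\bf If} $T^3=o(n)$ {\bf and} a generative chain makes at most $Q$ queries in at most
$r$ rounds per step, {\bf then}
\[
\bar q\ \ge\ (1-o(1))\,\frac{T^2}{\big(\sqrt r+\sqrt{Q\bar\sigma}\,\big)^2}.
\]
In particular, detailed balance implies $\bar q\ge(1-o(1))\,T^2/r$.
\end{theorem}

\begin{proof}
We may assume $q\le T^2\nu$ and $\sigma<\infty$. Let $\delta=\omega^{-4}$ and
$\beta=1-\delta$, and put
\[
h_x(z)=\E[\beta^{\tau_x}\mid Z_0=z].
\]
The function $h_x(z)-\beta\,\E[h_x(Z_1)\mid Z_0=z]$ vanishes outside $B_x$. Therefore
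\[
c_x=\E\big[g(Z_0)\,(h_x(Z_0)-\beta h_x(Z_1))\big]
\]
has the same value for every $g$ that equals one on $B_x$. Write $c=\sum_xc_x$. Taking
in turn $g=\mathbf 1_{B_x}$, $g=h_x$ and $g=\varphi_x/T$, and using stationarity, we get
\begin{gather}
c\ge(1-\beta^L)\,\nu=(1-o(1))\,\nu,\label{eq:c1}\\
\tfrac12\E(\Delta h_x)^2\le c_x/\beta,\label{eq:c2}\\
Tc=\delta\sum_x\E[\varphi_x(Z_0)h_x(Z_0)]
+\beta\sum_x\E[\Delta\varphi_x\,h_x(Z_1)].\label{eq:c3}
\end{gather}
The first term of \eqref{eq:c3} is at most $2\omega^{-2}$, by
Lemma~\ref{lem:progress}(a) and \eqref{eq:b}. For the second term, let
$\varepsilon=\lambda^{-1/2}$, so that $\varepsilon T\to0$. Split
$\Delta\varphi_x=m_x+D_x$, where $m_x$ is $\Delta\varphi_x$ clipped to
$[-\varepsilon,\varepsilon]$.

\emph{Small increments.} For $\lambda\ge1$, the following hold pointwise:
\[
m_x^2\le\frac{3\varepsilon}{\lambda}\Gamma(\lambda Y_x)+\varepsilon^2N_x,\qquad
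m_x\le\frac{e^{\lambda Y_x}-1}{\lambda}+2\varepsilon N_x .
\]
If $N_x\ge1$, both follow from $|m_x|\le\varepsilon$ and $1/\lambda\le\varepsilon$. If
$N_x=0$, then $m_x$ is $Y_x$ clipped. The first bound then follows from
$m_x^2\le\min(Y_x^2,\varepsilon|Y_x|)$ and $\Gamma(t)\ge\min(t^2,|t|)/3$. The second
follows from $m_x\le\max(Y_x,-1/\lambda)$.

Write $h_x(Z_1)=\Delta h_x+h_x(Z_0)$. For the first part, use Cauchy--Schwarz,
Lemma~\ref{lem:progress}(c) and \eqref{eq:c2}. For the second part, condition on $Z_0$
and use Lemma~\ref{lem:progress}(b) and $0\le h_x\le1$. This gives
\begin{equation}\label{eq:small}
\sum_x\E[m_xh_x(Z_1)]\le\sqrt{8\varepsilon q'c/\beta}+2\varepsilon q+2\omega^{-3}.
\end{equation}

\emph{Large increments.} Let
\[
\iota=\big(1-\mu(Z_1,Z_0)/\mu(Z_0,Z_1)\big)_+
\]
be the fraction of the flux that is not matched in the opposite direction. From
$1-b/a\le\log(a/b)$ we get $\E\iota^2\le\sigma$. The measure $(1-\iota)\mu$ is
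symmetric, and $D_x$ is an antisymmetric function of $(Z_0,Z_1)$. Hence
\[
\E[(1-\iota)D_xh_x(Z_1)]=\E[(1-\iota)(D_x)_+\Delta h_x],
\]
and consequently
\[
\E[D_xh_x(Z_1)]\le\E\Big[(D_x)_+\big((1-\iota)(\Delta h_x)_++\iota\big)\Big].
\]
The second factor on the right lies in $[0,1]$. The first satisfies
\[
(D_x)_+\le N_x+(Y_x-\varepsilon)_+\le N_x+(Y_x)_+^2/(4\varepsilon).
\]
By symmetry and \eqref{eq:c2}, $\E[(1-\iota)(\Delta h_x)_+^2]\le c_x/\beta$. Moreover
$N_x\le r$, and $\sum_xN_x$ is at most the number of queries in the step. Thus
$\E\sum_xN_x^2\le rq$ and $\E(\sum_xN_x)^2\le Qq$. Cauchy--Schwarz and
Lemma~\ref{lem:progress}(c) now give
\begin{equation}\label{eq:large}
\sum_x\E[D_xh_x(Z_1)]\le\sqrt{rqc/\beta}+\sqrt{Qq\sigma}+\varepsilon q'/2 .
\end{equation}

Insert \eqref{eq:small} and \eqref{eq:large} in \eqref{eq:c3}, divide by $c$, and use
\eqref{eq:c1}. Since $q'=O(T^2\nu)$,
\[
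T\le(1+o(1))\sqrt{\bar q}\,\big(\sqrt r+\sqrt{Q\bar\sigma}\big)
+O\big(\sqrt\varepsilon\,T+\varepsilon T^2+\omega^{-1}\big).
\]
The error term is $o(T)$, which proves the theorem.
\end{proof}

The theorem counts samples and does not require the chain to mix. It implies a mixing
bound, for which the standing assumption on $\nu$ is not needed.

\begin{corollary}
Let $Q=r=1$ and $T^3=o(n)$. {\bf If} for every $f$ the stationary visible distribution
is within total variation distance $1/4$ of the data, {\bf and} the chain is within
$1/4$ of stationarity after $t$ steps from every state, {\bf then} for large $n$
\[
t\ \ge\ \tfrac1{13}\min\big(T^2,\ T/\sqrt\sigma\big).
\]
\end{corollary}

\begin{proof}
Let $d(m)$ be the expected number of distinct inputs displayed in valid pairs at $m$
consecutive times. By stationarity,
\[
d(m+1)-d(m)=\sum_xP(Z_0\in B_x,\ Z_1,\dots,Z_m\notin B_x).
\]
This difference is at most one, and at most $\nu$ for $m\ge L$. So
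$d(m)\le L+\nu m$. At each of the times $t,2t,\dots,8Lt$, the chain displays a valid
pair whose input differs from those at the earlier such times, with probability at
least $\frac12-8L2^{-n}$. Hence $d(8Lt)\ge(4-o(1))L$, and $\nu\ge1/(3t)$.

If $\nu<1/\omega$, then $t>\omega/3\ge T^2$. Otherwise Theorem~\ref{thm:general} and
$q\le1$ give $(1-o(1))T\nu\le\sqrt\nu+\sqrt\sigma$. It follows that
$\nu\le(4+o(1))\max(T^{-2},\sqrt\sigma/T)$.
\end{proof}

\section{An Example That Attains the Bounds}
\label{sec:example}

Suppose that some algorithm always finds a valid answer with exactly $T$ queries, and
that its coins and transcript fit in $\omega/2$ bits. This holds for the deep network
above. We run Bennett's machine on two tracks, with opposite biases, joined into a ring.

\begin{proposition}\label{prop:ring}
For every $u\ge0$ there is a prompted chain with at most one query per step such that
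\[
\bar q\le(1+o(1))\frac{T\tanh u}{\tanh(u/T)},\qquad
\bar\sigma\le(1+o(1))\,4u\tanh u,
\]
where the quotient means $T^2$ at $u=0$. Its stationary visible distribution is within
$O(1/n)$ of that of a uniform input paired with the algorithm's answer.
\end{proposition}

\begin{proof}
The state holds an input $x$ and a position $j$ modulo $2T$. Let $|j|\le T$ be the
distance from $j$ to $0$. If $j\ne0$, the state also holds the algorithm's coins and
the answers to its first $|j|$ queries. It displays the algorithm's answer at position
$T$, and a blank elsewhere.

A move goes to $j+1$ with probability $p$ and to $j-1$ otherwise, where
$p/(1-p)=e^{2u/T}$. A move that increases $|j|$ makes the next query. A move that
decreases $|j|$ deletes the last answer. Coins are drawn on leaving $0$ and deleted on
entering it. At position $0$ the chain moves with probability $1/n$ and otherwise
redraws $x$. At position $T$ it moves with probability $1/n^2$ and otherwise stays.
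Elsewhere it always moves.

In stationarity the input and coins are uniform. Position $T$ has mass $n^2c$, position
$0$ has mass $nc$, and every other position has mass $c=1/(n^2+n+2T-2)$. This gives the
claim on the visible distribution. The fluxes around the ring are $cp$ and $c(1-p)$,
with difference $J=c\tanh(u/T)$. Redraws are symmetric. Therefore
\[
q=Tc,\qquad\sigma=2T\cdot J\cdot\frac{2u}{T}=4uJ .
\]
By the gambler's ruin formula, crossings from position $T$ to position $0$ occur at rate
\[
\frac{J}{1-e^{-2u}}+\frac{J}{e^{2u}-1}=J\coth u\ \ge\ c/T,
\]
with value $c/T$ at $u=0$. With probability at least $1-1/n-L2^{-n}$, a crossing is
followed by a redraw and the old input does not return within $L$ steps. So
$\nu\ge(1-o(1))J\coth u$, which gives both bounds.
\end{proof}

For fixed $u$ and $T\to\infty$, the cost is $(1+o(1))\Phi(4u\tanh u)T^2$. By continuity
of $\Phi$, {\em Theorem~\ref{thm:exact} is exact for every entropy budget}.
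Table~\ref{tab:curve} lists some values. The walk on positions also gives equality in
Theorem~\ref{thm:cross}: for $g=|j|/T$, both sides equal $J/u$.

\begin{table}[ht]
\centering
\caption{Optimal cost of a prompted chain, as $T\to\infty$.}
\label{tab:curve}
\begin{tabular}{lccccc}
\toprule
Entropy per sample (nats) & 0 & 0.92 & 3.05 & 7.71 & 20.0\\
Queries per sample, divided by $T^2$ & 1 & 0.92 & 0.76 & 0.48 & 0.20\\
\bottomrule
\end{tabular}
\end{table}

At $u=0$ the chain is reversible. If $r$ divides $T$ and $r\le Q$, grouping $r$ queries
into each move gives cost $(1+o(1))T^2/r$. So Theorem~\ref{thm:general} is exact under
detailed balance. Since
\[
\Phi(s)\le\min(1,4/s)\le9/(1+\sqrt s)^2,
\]
it is also within a factor $9+o(1)$ of optimal for $Q=r=1$ and every budget $s=o(T)$.

At the other extreme, $u=\infty$, the chain circles the ring and spends $(1+o(1))T$
queries per sample. Linear cost is also compatible with the reconstruction conditions of
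Bengio et al.\ (2014, Theorem~2). Let $H$ hold a copy of the current sample and a
register in which the algorithm runs on a new input. When the algorithm finishes, store
the old and new samples in $H$ as an unordered pair, clear the register, and let the
decoder pick one of the two at random. In stationarity, $X_0$ and $X_1$ have the same
conditional law given $H_1$, and the cost is $(2+o(1))T$.

\section{Conclusion}

A GSN can generate the output of a black-box network of depth $T$ at a cost linear in
$T$. A chain in detailed balance that makes one round of queries per step must pay
$T^2$, whatever its energy function and latent variables, within the memory bound. The
same lower bound holds for every task that is hard in the sense used here. Between these
extremes, entropy production buys speed at a rate that is exactly $\Phi$ for prompted
chains, and $\Phi$ up to a constant factor for chains that choose their own inputs.

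The results concern sampling and say nothing about the difficulty of training. Apart from
Theorem~\ref{thm:cross}, they do not cover chains that exploit the internal structure of
a layer. Our entropy production involves no reversal of momenta, so lifted and ballistic
dynamics count as irreversible. We have not determined the exact constant for
unrestricted chains with a positive entropy budget.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barato, A.~C. and Seifert, U. Thermodynamic uncertainty relation for biomolecular
processes. \emph{Phys. Rev. Lett.}, 114, 2015.

Bengio, Y., Thibodeau-Laufer, \'E., Alain, G., and Yosinski, J. Deep generative
stochastic networks trainable by backprop. \emph{ICML}, 2014. arXiv:1306.1091.

Bennett, C.~H. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17, 1973.

Bennett, C.~H. The thermodynamics of computation: a review. \emph{Int. J. Theor. Phys.},
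21, 1982.

Chen, F., Lov\'asz, L., and Pak, I. Lifting Markov chains to speed up mixing.
\emph{STOC}, 1999.

Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for
function inversion. \emph{FOCS}, 2020.

Condon, A., Doty, D., Kornerup, N., Soloveichik, D., and Wolpert, D. The thermodynamic
complexity of circuits. arXiv:2610.33193, 2026.

Diaconis, P., Holmes, S., and Neal, R.~M. Analysis of a nonreversible Markov chain
sampler. \emph{Ann. Appl. Probab.}, 10, 2000.

Drucker, A. Improved direct product theorems for randomized query complexity.
\emph{Comput. Complexity}, 21, 2012.

Eberle, A. and L\"orler, F. Non-reversible lifts of reversible diffusion processes and
relaxation times. arXiv:2402.05041, 2024.

Falasco, G. and Esposito, M. Dissipation-time uncertainty relation.
\emph{Phys. Rev. Lett.}, 125, 2020.

Gaudilli\`ere, A. and Landim, C. A Dirichlet principle for non reversible Markov chains
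and some recurrence theorems. \emph{Probab. Theory Relat. Fields}, 158, 2014.

Goyal, A., Ke, N.~R., Ganguli, S., and Bengio, Y. Variational walkback: learning a
transition operator as a stochastic recurrent net. arXiv:1711.02282, 2017.

Jelin\v{c}i\v{c}, A., et al. An efficient probabilistic hardware architecture for
diffusion-like models. arXiv:2510.23972, 2025.

Kuznets-Speck, B. and Limmer, D.~T. Dissipation bounds the amplification of transition
rates far from equilibrium. \emph{PNAS}, 118, 2021.

Lee, Y.~T., Shen, R., and Tian, K. Lower bounds on Metropolized sampling methods for
well-conditioned distributions. arXiv:2106.05480, 2021.

Maas, J. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.},
261, 2011.

Masaoka, R., Soejima, T., and Watanabe, H. Rigorous lower bound of dynamic critical
exponents in critical frustration-free systems. arXiv:2406.06415, 2024.

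Nisan, N., Rudich, S., and Saks, M. Products and help bits in decision trees.
\emph{SIAM J. Comput.}, 28, 1999.

Salakhutdinov, R. and Hinton, G.~E. Deep Boltzmann machines. \emph{AISTATS}, 2009.

Shiraishi, N., Funo, K., and Saito, K. Speed limit for classical stochastic processes.
\emph{Phys. Rev. Lett.}, 121, 2018.

Timpanaro, A.~M., Guarnieri, G., Goold, J., and Landi, G.~T. Thermodynamic uncertainty
relations from exchange fluctuation theorems. \emph{Phys. Rev. Lett.}, 123, 2019.

Van Vu, T. and Saito, K. Thermodynamic unification of optimal transport: thermodynamic
uncertainty relation, minimum dissipation, and thermodynamic speed limits.
\emph{Phys. Rev. X}, 13, 2023.

\endgroup
\end{document}
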